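# Optimal Learning of an Approximate Pareto Front Is NP-Hard with Two Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider fixed-confidence identification of the Pareto front of a Gaussian bandit with $K$ arms and $d$ objectives, when the answer may also include arms within $\epsilon$ of the front. For $\epsilon=0$, crepon, Garivier and Koolen implement the optimal sampling rule in polynomial time for every fixed $d$, and they leave $\epsilon>0$ open. We show that this tractability is lost for every $\epsilon>0$. With two objectives, the characteristic time is NP-hard to approximate within $1+K^{-\eta}$, for any $\eta>0$. With four, it is NP-hard to approximate within some constant factor. Unless NP = RP, polynomial-time learners lose such factors in samples, provided their lower-order terms are polynomial in $K$. Conversely, nothing is lost with one objective or with exponential time, and polynomial time loses at most a factor 2 in every fixed dimension.

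## 1 INTRODUCTION

Pareto front identification is the multi-objective counterpart of best arm identification. A learner samples arms with vector rewards until she can name, with prescribed confidence, those that no other arm dominates. The optimal number of samples is governed by a max-min problem, and Track-and-Stop [7] attains it whenever that problem can be solved. For Gaussian arms, crepon, Garivier and Koolen [4] showed that it can. They evaluate the inner minimum, called the transportation cost, in time $O(Kp^d)$ for fixed $d$, where $p$ is the size of the front. For $d=2$ they need only $O(Kp+p\log p)$. One extension they leave open is the approximate case $\epsilon>0$. This version, introduced by Auer et al. [2], is the relevant one when arms may be nearly tied, because the cost of exact identification is then unbounded.

We prove that the approximate case is intractable already in the plane. The transportation cost remains easy to compute. The difficulty is in the outer problem: the learner may either keep or discard each nearly optimal arm, and these choices interact through the samples that they share. We turn this hardness into sample complexity lower bounds for all polynomial-time learners, whether or not they follow Track-and-Stop.

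The closest earlier work is as follows. The algorithms of [2, 12] handle $\epsilon>0$ in polynomial time, with gap-based guarantees that do not capture the optimal constant. Degenne and Koolen [6] determine that constant for problems with several correct answers and attain it with Sticky Track-and-Stop, which is analyzed at finite confidence in [14]. Their algorithm optimizes over the answers, of which there are $2^K$ here. They ask for a cheaper way to select an answer, and [12] remarks that the approach is impractical for Pareto sets. Our results show that this obstacle is inherent. Later attempts to speed up [4], such as [5, 11], concern exact identification. We know of no previous hardness result for the approximate problem.

### 1.1 Setting

A model is a matrix $\mu\in\mathbb R^{K\times d}$ with $K\ge2$. At time $t$ the learner picks an arm $A_t$ and observes $X_t\sim\mathcal N(\mu_{A_t},I_d)$. At a stopping time $\tau$ she returns a set $\hat S\subseteq[K]$. By a *strategy* we mean an algorithm that receives $K$ and $\delta$ and is $\delta$-PAC: on every model, it returns an incorrect set with probability at most $\delta$. We write $\Lambda=\ln(1/\delta)$.

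The dimension $d$ and the rational tolerance $\epsilon>0$ are constants throughout. A strategy is *efficient* if it is a randomized Turing machine, reading the binary digits of the rewards, whose first $t$ rounds take time polynomial in $K$, $t$, and the bit lengths of $\delta$ and of the integer parts of the rewards.

### 1.2 Approximate Pareto optimality

Write $x\prec y$, and say that $y$ dominates $x$, if $x^j<y^j$ for all $j$. Scalars are added to vectors coordinatewise. Let
$$p_\epsilon(\mu)=\{i:\ \text{no } k \text{ satisfies } \mu_i+\epsilon\prec\mu_k\}.$$
Following [2, 12], a set $S$ is *correct* if $p_0(\mu)\subseteq S\subseteq p_\epsilon(\mu)$.

Section 2 states what efficient strategies can and cannot achieve. Section 3 contains the two hardness constructions. The appendices contain the change of measure argument and the algorithms.

## 2 SAMPLE COMPLEXITY OF EFFICIENT STRATEGIES

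Let $\mathrm{Alt}(S)$ be the set of models on which $S$ is incorrect, and let $\|\mu-\lambda\|_w^2=\sum_kw_k\|\mu_k-\lambda_k\|^2$. The characteristic time of [6] is defined by
$$T^*(\mu)^{-1}=\max_{S\subseteq[K]}\ \sup_{w\in\triangle_K}\ \inf_{\lambda\in\mathrm{Alt}(S)}\tfrac12\|\mu-\lambda\|_w^2 .\tag{1}$$
We need their lower bound with explicit error terms. Appendix A obtains it by their argument.

**Proposition 1 (Early stopping is unlikely).** For every strategy, every model and every integer $t$ with $1\le t<T^*(\mu)(\Lambda-3\sqrt{K\Lambda})$,
$$\mathbb P_\mu(\tau\le t)\le2(2/e)^K.$$

A purely asymptotic guarantee cannot express computational cost, since a learner could wait until round $2^K$ and then search exhaustively. We therefore control the lower-order term. A strategy has *ratio* $c=c(K)$ if there are a polynomial $Q$ and a constant $\vartheta<1$ such that
$$\mathbb E_\mu\tau\le c\,T^*(\mu)\Lambda+Q(K+\|\mu\|_\infty)\,\Lambda^{\vartheta}\qquad\text{for all }\mu\text{ and all }\delta\le1/e.\tag{2}$$

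**Theorem 1 (The price of polynomial time).**

(a) Some strategy has ratio 1. If $d=1$, an efficient one does.

(b) For every $d$, some efficient strategy has ratio 2.

(c) If $d\ge2$ and $\eta>0$, no efficient strategy has ratio $1+K^{-\eta}$, unless NP = RP.

(d) There is an absolute constant $c_0>0$ such that, if $d\ge4$, no efficient strategy has ratio $1+c_0$, unless NP = RP.

Parts (a) and (b) are proved in Appendix B. Parts (c) and (d) follow from the next section.

## 3 COMPUTING THE CHARACTERISTIC TIME

**Theorem 2 (Hardness of the characteristic time).** Given $\mu$ and $T_0\ge\epsilon^{-2}$, it is NP-hard to distinguish $T^*(\mu)\le T_0$ from $T^*(\mu)\ge(1+\gamma)T_0$ in each of the following cases:

(i) $d\ge2$ and $\gamma=K^{-\eta}$, for any fixed $\eta\in(0,1)$;

(ii) $d\ge4$ and $\gamma\in(0,1)$ is a suitable absolute constant.

This holds for rational means whose numerators and denominators are polynomial in $K$.

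We first rewrite (1) arm by arm. For positive weights $w$, put $u_k=1/w_k$ and $|w|=\sum_kw_k$, and define
$$a_i(w)=\min_{k\ne i}\frac{\|(\mu_i+\epsilon-\mu_k)_+\|^2}{u_i+u_k},\qquad r_i(w)=\min_{x\in\mathbb R^d}\Big\{w_i\|x-\mu_i\|^2+\sum_{k\ne i}w_k\min_j(\mu_k^j-x^j)_+^2\Big\}.$$
These are the costs of removing and of adding a point from [4, Sections 3.1–3.2], the first shifted by $\epsilon$. We call the numerator in $a_i$ the *squared gap* from $i$ to $k$, and the point $x$ in $r_i$ the *target*.

Arm $i$ is *acceptable* if $a_i(w)\ge1$ and *rejectable* if $r_i(w)\ge1$. The weights are *sufficient* if every arm is acceptable or rejectable. Let $V(\mu)$ be the infimum of $|w|$ over sufficient weights.

**Lemma 1 (Accepting or rejecting each arm).** For positive $w$,
$$\inf_{\lambda\in\mathrm{Alt}(S)}\|\mu-\lambda\|_w^2=\min\Big\{\min_{i\in S}a_i(w),\ \min_{i\notin S}r_i(w)\Big\},\tag{3}$$
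and $T^*(\mu)=2V(\mu)$. Moreover:

1. Arms that do not dominate $i$ can be omitted from the sum in $r_i$.
2. If $\mu_k\ge\mu_i+m$ with $m>0$, then $r_i(w)\ge m^2/(u_i+u_k)$.
3. $V(\mu)\le8K/\epsilon^2$ and $|V(\mu)^{-1/2}-V(\mu')^{-1/2}|\le\max_k\|\mu_k-\mu_k'\|$.

*Proof.* We use the identity
$$\min_s\ \{w_is^2+w_k(g-s)_+^2\}=g_+^2/(u_i+u_k).\tag{4}$$
The set $\mathrm{Alt}(S)$ is the union of the sets $\{\lambda_i+\epsilon\prec\lambda_k\}$ for $i\in S$ and $k\neq i$, and the sets $\{i\in p_0(\lambda)\}$ for $i\notin S$. For the first kind, apply (4) in each coordinate. For the second, fix $\lambda_i=x$; every other arm must then bring one coordinate down to that of $x$. This proves (3). The infimum in (1) vanishes if some weight is zero, so homogeneity gives $T^*=2V$.

Replacing $x$ by $\max(x,\mu_i)$ does not increase the objective of $r_i$, which gives item 1. Item 2 follows from (4).

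For item 3, take all weights equal to $8/\epsilon^2$. Arm $i$ is rejectable if some $\mu_k\ge\mu_i+\epsilon/2$, and acceptable otherwise. The last claim is the triangle inequality in (1). ∎

*Example.* Take two arms in dimension one with gap $\Delta\in[0,\epsilon]$. The worse arm is acceptable if $u_1+u_2\le(\epsilon-\Delta)^2$ and rejectable if $u_1+u_2\le\Delta^2$. Hence $T^*=8/\max\{\Delta,\epsilon-\Delta\}^2$.

Scaling $\mu$ and $\epsilon$ together leaves $\epsilon^2V$ unchanged, so each construction may use a convenient $\epsilon$. The constructions contain tied means. By item 3, these ties can be broken by inverse-polynomial perturbations, with a negligible change in $\gamma$. Further notation is local to each subsection.

### 3.1 Encoding a coloring with two objectives

The construction has a few heavily sampled arms, the *hubs*, whose weights act as variables. Two families of arms constrain them. *Switches* can be either accepted or rejected, and this choice pushes each variable toward a prescribed finite set. *Probes* must be rejected, and the cost of rejecting one pools the weights of an interval of hubs. This penalizes the violation of a linear equation. We first show that the equations available in this way are hard to solve.

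#### 3.1.1 Ramp systems

A *ramp system* consists of integers $1\le h_1\le\dots\le h_n\le n$, nonempty sets $Z_b\subseteq\{10b-6,\dots,10b+3\}$ for $b\in[n]$, and at most $n$ equations
$$\sum_{b\ge k_e}(\ell_e-h_b)_+\,z_b=R_e,\tag{5}$$
with integers $k_e\in[n]$, $\ell_e\in[n+1]$ and $R_e\in[10n^3]$. We say that equation $e$ *starts* at $k_e$ and has *level* $\ell_e$. A solution is a point of $\prod_bZ_b$ that satisfies all the equations.

**Lemma 2 (Ramp systems are hard).** Deciding whether a ramp system has a solution is NP-hard.

*Proof.* We reduce from 3-coloring. We describe homogeneous equations in the shifted variables $s_b=z_b-10b$. Each has $\ell_e>h_{k_e}$, so the resulting $R_e$ lies in $[10n^3]$. Let
$$C=\{0,1,3\},\qquad D=\{c'-2c:\ c,c'\in C,\ c\ne c'\}=\{-6,-5,-2,1,3\}.$$

Create a block of four consecutive variables for each vertex, followed by one for each edge. Let $H$ be the index of the first variable of a block.

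- A vertex block has heights $H,H+1,H+1,H+2$ and domains $C,-C,-C,C$.
- An edge block has heights $H,H+1,H+2,H+3$ and domains $C,D,D,C$.

Each block gets two equations starting at $H$, with levels $H+3$ and $H+4$. They involve only that block and are equivalent to $\sum s_b=\sum h_bs_b=0$ on it. Hence a block contributes zero to any equation that starts before it and has level at least $H+3$. Since $C$ contains no nontrivial three-term progression, the solutions on the block of a vertex $v$ are exactly $(c_v,-c_v,-c_v,c_v)$ with $c_v\in C$.

For an edge $vv'$ whose block begins at $H$, add two more equations. One starts at the third variable of $v$ and has level $H+1$. The other starts at the third variable of $v'$ and has level $H+2$. The blocks in between cancel, so these equations read
$$-c_v+s_H=0,\qquad -c_{v'}+2s_H+s_{H+1}=0.$$
They imply $c_{v'}-2c_v\in D$. As $D$ is disjoint from $-C$, we get $c_v\ne c_{v'}$.

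Conversely, a proper coloring extends to a solution by putting $(c_v,\ c_{v'}-2c_v,\ c_v-2c_{v'},\ c_{v'})$ on each edge block. ∎

#### 3.1.2 Constructing the bandit

Fix a ramp system, let $\epsilon=2$, and let $L$ be an integer exceeding a sufficiently large fixed polynomial in $n$. We write $O^*(x)$ for a quantity of absolute value at most $x$ times a fixed polynomial in $n$. That polynomial never depends on $L$ or on the weights. Set
$$\xi=\frac1{2n},\quad \sigma=\frac1{30n^3},\quad \kappa=\frac1{2n^3},\quad m_e=\frac1{\sigma R_e},\quad \pi_b=1-\kappa\sum_{e:\,k_e\le b}(\ell_e-h_b)_+^2 .$$
Then $m_e\in[3,30n^3]$ and $\pi_b\in[\frac12,1]$.

For each $b$, list $Z_b$ as $\alpha_1<\alpha_2<\cdots$, suppressing the index $b$. Put $\alpha_0=0$, $\theta_1=1$, and $\theta_t=2/(\alpha_t+\alpha_{t-1})$ for $t\ge2$. For $1\le t\le|Z_b|$, let $g_{b,t}=\theta_t/4+\sigma h_b/2$. The arms are as follows, and we write $(x_k,y_k)$ for the mean of arm $k$.

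| Arms | Number of copies | Mean |
|---|---|---|
| hub $0$ | $1$ | $(0,0)$ |
| hub $b$, $1\le b<n$ | $1$ | $(b\xi,\ -\sigma h_b/L)$ |
| hub $n$ | $1$ | $(30n^3+2,\ -\sigma h_n/L)$ |
| anchors | $L^4$ | $(-4,\ -3-3L^{-2})$ |
| switches $(b,t)$ | $N_{b,t}=\lfloor L^2\pi_b(\alpha_t^2-\alpha_{t-1}^2)\rfloor$ | $(b\xi-2,\ -1+(\theta_t/2-g_{b,t})/L)$ |
| probes $e$ | $N_e=\lfloor L^2\kappa m_e^2/\sigma^2\rfloor$ | $((k_e-1)\xi,\ -m_e)$ |

The anchors serve to make hub 0 much heavier than the other hubs, so that rejecting a switch has an almost fixed price. The benchmark for the total weight is
$$B=\frac{L^4}9+\sum_{b,t}N_{b,t}\Big(1-\frac{2g_{b,t}}L\Big)+\sum_e\frac{N_e}{m_e^2}+2L\Big(\sum_b\pi_b\max Z_b+\kappa\sum_eR_e\Big).$$

**Lemma 3 (Value of the planar bandit).** There is an integer polynomial $P$ such that, for $L\ge P(n)$, we have $V\le B+P(n)$ if the system has a solution, and $V\ge B+L/P(n)$ otherwise.

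The next two subsections prove this lemma using two auxiliary functions. The first describes the switches. For a real $z>0$, let
$$\psi_b(z)=z-2\max Z_b+\sum_t(\alpha_t^2-\alpha_{t-1}^2)\min\{1/z,\theta_t\}.$$
Suppose $z\ge1$, and let $\alpha_j$ be a nearest element of $Z_b$. The minimum is $1/z$ for $t\le j$ and $\theta_t$ for $t>j$, so telescoping gives $\psi_b(z)=(z-\alpha_j)^2/z$. If $z<1$, then $\psi_b(z)=z+\alpha_1^2-2\alpha_1\ge\alpha_1^2/2$, because $\alpha_1\ge4$. Therefore
$$\psi_b=0\text{ on }Z_b,\qquad\psi_b(z)\ge\operatorname{dist}(z,Z_b)^2/\max\{z,2\}.\tag{6}$$

The second function describes the probes. For a vector $z\in(0,\infty)^n$ with $|z|=\sum_bz_b$, let
$$f_e(s)=2R_es-\sum_{b\ge k_e}z_b(s-h_b)_+^2.$$
It is concave, and its derivative is $2|z|$-Lipschitz. The value $f_e'(\ell_e)$ is twice the difference between the right and left sides of (5). By the choice of $\pi_b$,
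$$|z|+\kappa\sum_ef_e(\ell_e)=\sum_b\pi_bz_b+2\kappa\sum_eR_e.\tag{7}$$

#### 3.1.3 Bounding the total weight from below

Let $w$ be sufficient, and put $z_b=w_b/L$ for $b\in[n]$. The squared gaps from an anchor to hub 0 and from a probe to hub $n$ are zero. Thus all anchors and probes are rejectable.

*Anchors.* Only hub 0 lies above the target $(-4,-3L^{-2})$. Each anchor $i$ therefore satisfies $9w_i+9w_0L^{-4}\ge1$. Summing, the anchors and hub 0 together weigh at least $L^4/9$.

*Switches.* Let $i$ be a switch $(b,t)$. Its squared gap to hub $b$ is $(1+g_{b,t}/L)^2$. The target $(x_i,0)$ gives $r_i\le w_iy_i^2$. Whether $i$ is acceptable or rejectable, it follows that
$$u_i\le U_{b,t}:=\max\Big\{\Big(1+\frac{g_{b,t}}L\Big)^2-\frac1{Lz_b},\ y_i^2\Big\}=1+\frac{2g_{b,t}-\min\{1/z_b,\theta_t\}}L+O^*(L^{-2}).$$
The minimum lies in $[0,1]$, so uniformly in $z$,
$$w_i\ge\frac1{U_{b,t}}=1-\frac{2g_{b,t}}L+\frac{\min\{1/z_b,\theta_t\}}L+O^*(L^{-2}).\tag{8}$$

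*Probes.* Let $i$ be a probe $e$, and let $|s-\ell_e|\le1$. Only the hubs $b\ge k_e$ can dominate the target $(x_i,-\sigma s/L)$. Moving them down gives
$$w_im_e^2(1-\beta)^2+A\ge1,\qquad\beta=\frac{\sigma^2R_es}L\in[0,1),\quad A=\frac{\sigma^2}L\sum_{b\ge k_e}z_b(s-h_b)_+^2.$$
Hence $m_e^2w_i\ge(1-A)(1+2\beta)$, a bound that is trivial when $A>1$. Expanding,
$$m_e^2w_i\ge1+\sigma^2f_e(s)/L-O^*(|z|L^{-2}).\tag{9}$$

Let $\Phi_e(z)=\max_{|s-\ell_e|\le1}f_e(s)-f_e(\ell_e)$, which is nonnegative. Add the anchor bound, the hub weights $L|z|$, and the bounds (8) and (9) with their multiplicities. Using (7), we obtain
$$|w|\ge B+L\,\Psi(z)-O^*(1+|z|),\qquad\Psi(z)=\sum_b\pi_b\psi_b(z_b)+\kappa\sum_e\Phi_e(z).\tag{10}$$

Now suppose that the system has no solution. Let $\Delta=\max_b\operatorname{dist}(z_b,Z_b)$, so that every $z_b\le13n+\Delta$.

If $\Delta\ge1/(2n^2)$, then (6) and $1+|z|\le2n(13n+\Delta)$ give
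$$\frac{\Psi(z)}{1+|z|}\ge\frac1{4n}\Big(\frac\Delta{13n+\Delta}\Big)^2\ge\frac1{4n(27n^3)^2}.$$

If $\Delta<1/(2n^2)$, rounding $z$ to $\prod_bZ_b$ changes each left side of (5) by less than $1/2$. The rounded point violates some equation $e$ by at least 1, so $|f_e'(\ell_e)|\ge1$. Here $3\le|z|\le14n^2$. A step of length $1/(2|z|)$ from $\ell_e$ in the ascending direction gives $\Phi_e(z)\ge1/(4|z|)$.

In both cases $\Psi(z)\ge(1+|z|)/\mathrm{poly}(n)$. Together with (10), this proves the second half of Lemma 3.

#### 3.1.4 Turning a solution into weights

Let $z$ be a solution. Put $v_e=1-\sigma^2f_e(\ell_e)/L$, and choose:

- $w_b=Lz_b$ for the hubs $b\ge1$, and $u_0=9L^{-2}(1+L^{-2})$;
- $u_i=9(1+L^{-2})$ for the anchors;
- $u_i=U_{b,t}-u_0$ for the switches $(b,t)$;
- $u_i=m_e^2v_e$ for the probes $e$.

The anchors and hub 0 weigh exactly $L^4/9$. The bounds (8), and (9) with $s=\ell_e$, are equalities up to $O^*(L^{-2})$. By (6) and (7), $|w|=B+O^*(1)$.

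It remains to check sufficiency. Observe that every arm satisfies $u_k=y_k^2+O^*(1/L)$.

*Hubs are acceptable.* The squared gap from a hub $b\ge0$ to any arm $k$ is at least $(2+|y_k|)^2-O^*(1/L)$, which exceeds $u_b+u_k$.

*Anchors are rejectable.* Apply item 2 of Lemma 1 to hub 0, with $m=3+3L^{-2}$.

*Switches.* If $U_{b,t}=y_i^2$, the same item with $m=|y_i|<3/2$ shows that the switch $i$ is rejectable. Otherwise $i$ is acceptable, as we check against each kind of arm.

- For hub $b$, the inequality holds by the definition of $U_{b,t}$.
- For a hub $b'>b$, it follows because $y_{b'}\le y_b$ and $z_{b'}>z_b$.
- For a hub $0\le b'<b$, the squared gap is at least $1+\xi^2-O^*(1/L)$, while $u_i+u_{b'}=1+O^*(1/L)$.
- Any other arm $k$ has $|y_k|\ge1/2$. The squared gap is at least $(1+|y_k|)^2-O^*(1/L)$, while $u_i+u_k=1+y_k^2+O^*(1/L)$.

*Probes are rejectable.* Let $i$ be a probe $e$. We show that every target $(x,y)$ costs at least 1.

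First suppose $x\ge x_i+\xi/2$, and keep only the terms of $i$ and of hub $n$. If hub $n$ moves horizontally, (4) bounds the cost below by $(m_e+1)^2/(u_i+u_n)>1$. If it moves vertically, the cost is at least
$$\frac{w_i\xi^2}4+\frac{(m_e+y_n)^2}{u_i+u_n}=1+\frac{\xi^2}{4m_e^2}+O^*(1/L)>1.$$

Now suppose $x<x_i+\xi/2$, so that $x_b-x>\xi/2$ for all $b\ge k_e$. If $y<-\xi/2$, hub $n$ alone costs at least $L\xi^2/16>1$. Otherwise the vertical move is the cheaper one for every hub $b\ge k_e$. Write $y=-\sigma s/L$ with $s\in\mathbb R$. Since $a^2/v\ge2a-v$ for $v>0$, the cost is at least
$$\frac{(1-\sigma^2R_es/L)^2}{v_e}+\frac{\sigma^2}L\sum_{b\ge k_e}z_b(s-h_b)_+^2\ \ge\ 1+\frac{\sigma^2}L\big(f_e(\ell_e)-f_e(s)\big).$$
This is at least 1, because $f_e$ is concave and $f_e'(\ell_e)=0$. Lemma 3 is proved. ∎

*Proof of Theorem 2(i) for $d=2$.* Take $L=P(n)(P(n)+2)$ and $B'=\lceil B\rceil+P(n)$, both polynomial in $n$. By Lemmas 2 and 3, it is NP-hard to distinguish $V\le B'$ from $V\ge B'+1$.

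Take $J$ copies of the bandit, translated by successive multiples of $(Y,-Y)$ for a polynomially large $Y$. No arm dominates an arm of another copy. By item 1 of Lemma 1, sufficient weights restrict to sufficient weights on each copy. Conversely, the weights built above stay sufficient when repeated on all copies, since squared gaps between copies exceed $2\max_ku_k$. The two cases become $V\le JB'$ and $V\ge J(B'+1)$. A polynomial $J$ ensures $K^\eta\ge B'$, and we take $T_0=2JB'$. ∎

### 3.2 Obtaining a constant gap with four objectives

We use the following result [3]. There is $g_0>0$ such that, given a 3-regular graph $G$ on $n$ vertices and a number $k\le n$, it is NP-hard to distinguish $\alpha(G)\ge k$ from $\alpha(G)\le k-g_0n$. Here $\alpha$ is the independence number. After deleting any $K_4$ components, we can 3-color $G$ in polynomial time by Brooks' theorem [13].

#### 3.2.1 Constructing the bandit

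Let $\epsilon=1$, and fix an integer $M\ge2$ with $1.5/M^2\le0.08g_0$. For $m\in(0,1)$ define
$$A(m)=\min\Big\{\frac1u+\frac1{u'}+\frac1{u''}:\ u+u'\le2(1-m)^2,\ u+u''\le1,\ u,u',u''>0\Big\}.$$
This function is continuous, stays bounded as $m\to0$, and tends to infinity as $m\to1$. We can therefore fix a rational $m$ such that
$$\phi:=M^2\big(A(m)-4/m^2\big)\in(1.3,1.5).$$
Put $\omega=\phi-\sqrt5/2\in(0.18,0.4)$. Finally, let $H>M$ be a large integer constant, depending only on $M$ and $m$.

Attach a pendant vertex $v'$ to every vertex $v$ of $G$, and extend the coloring. Number the $2n$ vertices and put $N=5n$. Vertex number $t$ becomes a hub, whose mean is $H$ times
$$(t,\,-t,\,2N+t,\,2N+t),\qquad(N-t,\,2N+t,\,t,\,N-t),\qquad(2N+t,\,N-t,\,N-t,\,t)$$
for colors 1, 2 and 3 respectively. Representations of this kind come from the order dimension of graphs [1].

Each color class is the lowest in some coordinate. For any two classes, the first lies below the second in exactly two coordinates, and these two coordinates order the first class in opposite ways. Consequently, for every edge:

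- each endpoint is the lower one, by at least $H$, in exactly two coordinates;
- every other hub is below both endpoints, by at least $H$, in some coordinate.

Each edge receives one arm. Its mean is the coordinatewise minimum of the means of its endpoints, lowered as follows.

- For an edge of $G$, subtract $M$ from all four coordinates. This arm is a *link*.
- For a pendant edge $vv'$, subtract $m$ from the two coordinates where $v'$ is lower, and subtract 0 and 1 from the other two. This arm is the *switch* of $v$.

Consider distinct arms $i$ and $l$. Unless $i$ is an edge arm and $l$ is one of its endpoints, the properties above show that $\mu_i-\mu_l$ has a coordinate of at least $H-M$. Then $l$ does not dominate $i$, and the squared gap from $i$ to $l$ is at least $(H-M)^2$.

A link is never acceptable, and $v$ does not dominate its switch. Lemma 1 and (4) thus give the following necessary conditions:
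$$\begin{aligned}
&\text{the link } e=ab \text{ is rejectable:}&&\frac{M^2}{u_e+u_a}+\frac{M^2}{u_e+u_b}\ge1,\\
&\text{the switch } s \text{ of } v \text{ is rejectable:}&&u_s+u_{v'}\le m^2,\\
&\text{the switch } s \text{ of } v \text{ is acceptable:}&&u_s+u_{v'}\le2(1-m)^2\ \text{ and }\ u_s+u_v\le1.
\end{aligned}\tag{11}$$
If $2\max_lu_l\le(H-M)^2$, these conditions are also sufficient and all hubs are acceptable. Indeed, every other pair of arms, and every other choice of coordinates in $r_i$, involves a gap of at least $H-M$.

#### 3.2.2 Evaluating the total weight

Accepting the switch of $v$ carries a surcharge $\phi/M^2$. In return $v$ becomes heavy, which helps to reject its three links. The best set of vertices to leave light turns out to be a maximum independent set.

**Lemma 4 (Value of the four-dimensional bandit).** With $C=4M^2/m^2+\phi+3/4$,
$$Cn-\omega\,\alpha(G)\ \le\ M^2V\ \le\ Cn-\omega\,\alpha(G)+1.5n/M^2.$$

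*Proof.* Write $\hat w=M^2w$ and $\hat u=u/M^2$.

*Lower bound.* Let $w$ be sufficient, and let $I$ be the set of vertices of $G$ whose switch is not acceptable. By (11), $w_s+w_{v'}\ge4/m^2$ for $v\in I$, and $w_s+w_{v'}+w_v\ge A(m)$ for $v\notin I$.

Charge to each link $e$ the amount $\chi_e=\hat w_e+\frac13\sum_{v\in e\cap I}\hat w_v$. By (4), for every $t\in[0,1]$,
$$\frac1{\hat u_e+\hat u_v}\le t^2\hat w_e+(1-t)^2\hat w_v.$$
Insert this in (11), taking $t=1$ for endpoints outside $I$.

- With no endpoint in $I$, we get $\chi_e\ge\frac12$.
- With one, take $t=(3-\sqrt5)/2$ for it. Then $1+t^2=3t$ and $(1-t)^2=t$, so $\chi_e\ge\frac1{3t}=\frac12+\frac{\sqrt5}6$.
- With two, take $t=0.55$ for both. Then $\chi_e\ge1/0.6075>\frac12+\frac{2\sqrt5}6+0.4$.

Let $E_I$ be the number of edges inside $I$. Summing over the $n$ vertices and the $3n/2$ links,
$$M^2|w|\ge Cn-\omega|I|+0.4E_I\ge Cn-\omega\,\alpha(G),$$
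because $\omega\le0.4$ and $|I|-E_I\le\alpha(G)$.

*Upper bound.* Let $I$ be a maximum independent set. For $v\notin I$, let $(u_s,u_{v'},u_v)$ attain $A(m)$, so that $\hat u_v\le M^{-2}$. For $v\in I$, take $u_s=u_{v'}=m^2/2$ and $\hat u_v=\sqrt5$. For a link, take $\hat u_e=\frac{5-\sqrt5}2-M^{-2}$ if it meets $I$, and $\hat u_e=2-M^{-2}$ otherwise.

Since $\frac2{5-\sqrt5}+\frac2{5+\sqrt5}=1$, all links satisfy (11). The $u_l$ are bounded in terms of $M$ and $m$, so these weights are sufficient for a large constant $H$.

Without the corrections $M^{-2}$, the charges would be exactly $\frac12+\frac{\sqrt5}6$ and $\frac12$. Each correction adds at most $M^{-2}$ to a charge, because $\hat u_e\ge1$. Summing gives the bound. ∎

*Proof of Theorem 2(ii) for $d=4$.* If $\alpha(G)\ge k$, then $M^2V\le Cn-\omega k+0.08g_0n$. If $\alpha(G)\le k-g_0n$, then $M^2V\ge Cn-\omega k+0.18g_0n$. Both thresholds are $\Theta(n)$, and they differ by $0.1g_0n$. Fixed rational approximations of $C$ and $\omega$ give the required $T_0$ and $\gamma$. ∎

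### 3.3 Adding objectives

In either construction, append coordinates equal to a polynomially large $Y'$ for the hubs and to 0 for all other arms. This can only decrease each $r_i$ and increase each $a_i$. It leaves the squared gaps from non-hubs to hubs unchanged.

Our lower bounds on $V$ used only those gaps and upper bounds on $r_i$, so they remain valid. Our upper bounds on $V$ rejected only non-hubs, using only the hub terms in the sum defining $r_i$. If a hub $b$ moves along a new coordinate, (4) gives a cost of at least $Y'^2/(u_i+u_b)\ge1$. So the upper bounds remain valid too, and Theorem 2 holds in all the stated dimensions. ∎

### 3.4 From a strategy to a decision procedure

*Proof of Theorem 1(c) and (d).* Take an instance $(\mu,T_0)$ of Theorem 2, where we may assume that $K$ is large. Suppose an efficient strategy has ratio $1+\gamma/4$. Choose $\delta$ to be a power of $1/2$, with $\Lambda$ polynomial in $K$ and so large that the last term of (2) is at most $\gamma T_0\Lambda/4$ and
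$$(1+\gamma)(\Lambda-3\sqrt{K\Lambda})>(1+3\gamma/4)\Lambda.$$

Simulate the strategy on $\mu$ for $t=\lfloor(1+3\gamma/4)T_0\Lambda\rfloor$ rounds. It reads polynomially many digits, which can be sampled in polynomial time within total variation distance $2^{-K}$.

If $T^*\le T_0$, then $\mathbb E\tau\le(1+\gamma/2)T_0\Lambda$, and Markov's inequality gives $\mathbb P(\tau\le t)\ge\gamma/7$. If $T^*\ge(1+\gamma)T_0$, Proposition 1 gives $\mathbb P(\tau\le t)\le2(2/e)^K$. So $O(1/\gamma)$ simulations distinguish the two cases with bounded error. Hence NP ⊆ BPP, which implies NP = RP [10].

This proves (d) with $c_0=\gamma/4$. For (c), we may assume $\eta<1$ and take $\gamma=K^{-\eta/2}$. ∎

## 4 CONCLUSION

The fixed-dimension tractability of exact Pareto front identification does not survive a positive tolerance. Unless NP = RP, optimal sample complexity in the sense of (2) is compatible with polynomial time exactly when $d=1$. For every fixed $d\ge4$, polynomial time costs a factor between $1+c_0$ and 2.

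We have not determined that factor, and the constant $c_0$ from our proof is very small. We also do not know whether every constant ratio above 1 is achievable for $d\in\{2,3\}$. Finally, our results concern the criterion of [2], in which every optimal arm must be returned. Is the covering criterion of [12], which allows some of them to be dropped, also hard in the plane?

## A Proof of Proposition 1: Early stopping is unlikely

We follow the equilibrium argument of [6]. Choose $\rho>1/T^*(\mu)$ with $\rho t\le\Lambda-3\sqrt{K\Lambda}$; in particular $\Lambda>K$. Fix a set $S$.

There is a finitely supported distribution $q$ on $\mathrm{Alt}(S)$ with $\mathbb E_q\frac12\|\mu_k-\lambda_k\|^2\le\rho$ for all $k$. Otherwise a hyperplane would separate the convex hull of the vectors $(\frac12\|\mu_k-\lambda_k\|^2)_k$ from $(-\infty,\rho)^K$. Its normal would be a point of $\triangle_K$ with value at least $\rho$ in (1), a contradiction.

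Let the strategy keep sampling after it stops. By Jensen's inequality, the likelihood ratio of $\mathbb E_q\mathbb P_\lambda$ to $\mathbb P_\mu$ at time $t$ is at least $e^{M_t-\rho t}$, where
$$M_t=\sum_{s\le t}\langle\mathbb E_q\lambda_{A_s}-\mu_{A_s},\ X_s-\mu_{A_s}\rangle.$$
Under $\mathbb P_\mu$, the increments of $M_t$ are conditionally centered Gaussians of variance at most $2\rho$. The event $E_S=\{\tau\le t,\ \hat S=S\}$ has probability at most $\delta$ under the mixture. With $x=2\sqrt{K\Lambda}$,
$$\mathbb P_\mu(E_S)\le\delta e^{x+\rho t}+\mathbb P_\mu(M_t<-x)\le e^{-\sqrt{K\Lambda}}+e^{-x^2/(4\rho t)}\le2e^{-K}.$$
Summing over the $2^K$ sets $S$ finishes the proof. ∎

## B Proof of Theorem 1(a) and (b): Strategies with ratio 1 and 2

### B.1 Computing weights

**Lemma 5 (Planning).** Given rational $\mu$ and $\zeta\in(0,1)$, one can compute sufficient weights with $|w|\le(1+\zeta)\,c\,V(\mu)$:

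- with $c=1$, in time $2^K$ times a polynomial;
- with $c=2$, in polynomial time;
- with $c=1$, in polynomial time, if $d=1$.

*Proof.* The cell decomposition of [4] evaluates $r_i$ in polynomial time. A crude version is enough here. The hyperplanes $x^j-x^{j'}=\mu_k^j-\mu_k^{j'}$ and $x^j=\mu_k^j$ cut $\mathbb R^d$ into $K^{O(d)}$ cells, and on each cell the objective is a convex quadratic.

The functions $a_i$ and $r_i$ are minima of linear functions of $w$, and their minimizers provide supergradients. The ellipsoid method [8] therefore maximizes each of the concave functions below over $\triangle_K$, to any additive accuracy. Since $1/V\ge\epsilon^2/(8K)$, this gives the required relative accuracy.

For $c=1$, maximize (3) for every $S$, keep the best result, and rescale it.

For $c=2$, maximize $F=\frac12\min_i(a_i+r_i)$. We have $F\le\min_i\max\{a_i,r_i\}\le2F$. So $\sup F\ge1/(2V)$, and $w/F(w)$ is sufficient whenever $F(w)>0$.

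For $d=1$, sort the arms by decreasing mean. We claim that only the $K+1$ prefixes need to be tried as $S$. Let $w$ be sufficient, let $i$ be the first arm that is not acceptable, and let $k$ be a later arm. We show that $k$ is rejectable. If $w_k\le w_i$, termwise comparison gives $a_k\le a_i<1$, and sufficiency applies. If $w_k>w_i$, then for $x\ge\mu_k$,
$$w_i(x-\mu_i)^2\le w_k(x-\mu_k)^2+w_i(\mu_i-x)_+^2.$$
Hence $r_k\ge r_i\ge1$. ∎

### B.2 Exploring and verifying

We use the explore-then-verify scheme of [9]. Set
$$\zeta=\frac1{\lceil10\Lambda^{1/4}\rceil},\quad W=\frac{32K}{\epsilon^2}+1,\quad n_0=\Big\lceil\frac{4KdW}{\zeta^3}\Big\rceil,\quad\beta_s=\Big\lceil\frac{Kd}{\zeta^3}+\frac{2\ln(2^s/\delta)}{(1-5\zeta)^2}\Big\rceil,$$
replacing $\delta$ by $1/e$ if it is larger. Phase $s=1,2,\dots$ uses fresh samples and has two steps.

1. Pull every arm $n_0$ times, and round the empirical means to multiples of $1/n_0$ to get $\hat\mu$. Apply Lemma 5 to $\hat\mu$ to get $w$. Let $S$ be the set of arms that are acceptable for $\hat\mu$ and $w$.
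2. Pull each arm $k$ another $N_k=\lceil\beta_sw_k\rceil$ times, with empirical means $\tilde\mu$. Evaluate $\|\tilde\mu-\hat\mu\|_N$ within error 1. If the result is at most $3\zeta\sqrt{\beta_s}$, stop and return $S$.

Given the first step, $\|\tilde\mu-\mu\|_N$ is the norm of a standard Gaussian vector in $\mathbb R^{Kd}$. Also, $\zeta\sqrt{\beta_s}\ge\sqrt{Kd/\zeta}\ge1$ and $N_k\le\beta_sW$.

*Correctness.* If $S$ is incorrect for $\mu$, then (3) applied to $\hat\mu$ gives $\|\hat\mu-\mu\|_N\ge\sqrt{\beta_s}$. Stopping then requires
$$\|\tilde\mu-\mu\|_N\ge(1-4\zeta)\sqrt{\beta_s}\ge\sqrt{Kd}+\sqrt{2\ln(2^s/\delta)}.$$
By Gaussian concentration, this has probability at most $\delta2^{-s}$. Summing over $s$ shows that the algorithm is $\delta$-PAC.

*Sample complexity.* In the Frobenius norm, $\mathbb E\|\hat\mu-\mu\|^2\le4Kd/n_0\le\zeta^3/W$. By Markov's inequality, each of the events
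$$\|\hat\mu-\mu\|^2\le\zeta^2/W,\qquad\|\tilde\mu-\mu\|_N^2\le Kd/\zeta$$
has probability at least $1-\zeta$. When both hold, $\|\tilde\mu-\hat\mu\|_N\le2\zeta\sqrt{\beta_s}$ and the algorithm stops.

On the first event, item 3 of Lemma 1 gives $V(\hat\mu)\le(1-\zeta)^{-2}V(\mu)$. Since $|w|\le W$ always, we get $\mathbb E|w|\le cV(\mu)+O(\zeta W)$. The phases are independent, $\beta_s\le s\beta_1$, and $\beta_1=2\Lambda+O(K\Lambda^{3/4})$. Therefore
$$\mathbb E_\mu\tau\le\sum_{s\ge1}(2\zeta)^{s-1}\big(Kn_0+K+s\beta_1\mathbb E|w|\big)\le c\,T^*(\mu)\Lambda+O(K^3\Lambda^{3/4}),$$
uniformly in $\mu$. The strategy is efficient whenever the planning step runs in polynomial time, so Lemma 5 gives (a) and (b). ∎
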